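\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathcal{K}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}

\title[Blind separation of hidden Markov chains]{Blind separation of hidden Markov chains from their sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One real time series is observed. It is the sum of a noise and of an unknown number of independent stationary Markov chains, each living on an unknown interval with an unknown positive transition density. Under a boundary condition, which holds for every chain with a strictly monotone likelihood ratio, we prove that the law of three consecutive observations determines the number of chains and the law of each of them up to translation. Two observations do not suffice. The noise may be unknown and dependent. When the noise is i.i.d. with known law, or absent, and the chains differ at the boundary, a minimum contrast estimator recovers all the transition densities with explicit rates. For a sum of $k$ chains of regularity $\beta$, its $L^2$ risk is of order $n^{-2\beta/(2\beta+4k-2)}$. This rate cannot be improved even if the laws of all the chains but one are given.
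\end{abstract}

\maketitle

\section{Introduction}

The model of this paper is
\begin{equation}\label{model}
Y_j=b+a_1X^{(1)}_j+\dots+a_kX^{(k)}_j+\varepsilon_j,\qquad j=1,\dots,n+2,
\end{equation}
where $X^{(1)},\dots,X^{(k)}$ are stationary Markov chains on $[0,1]$, $(\varepsilon_j)$ is a noise, and these $k+1$ processes are independent. Only the scalar sequence $(Y_j)$ is observed. The number $k$, the level $b$, the gains $a_r>0$ and the transition densities $\Pi_r$ are unknown.

For one chain and an i.i.d. noise of known law, the transition density has been estimated by Cl\'emen\c{c}on \cite{Cl} and Lacour \cite{La1,La2}; see \cite{CDT} for the stationary density. In \cite{La1}, the characteristic function of $(Y_j,Y_{j+1})$ is divided by that of the noise. This gives the rate $n^{-2\beta/(2\beta+4\gamma+2)}$ for a chain of regularity $\beta$ and an ordinary smooth noise of index $\gamma$. It was later discovered that the law of the noise need not be known. Identifiability was proved by Gassiat and Rousseau \cite{GR} for a finite state space, and by Gassiat, Le Corff and Leh\'ericy \cite{GLL1} for a general one. Logarithmic rates, for independent copies of a multivariate signal, are given in \cite{GLL2}. In all these works the noise variables are independent of one another, and in \cite{GR,GLL1,GLL2} this is precisely what tells the noise from the signal.

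Here we ask what happens when the disturbance is of the same nature as the signal: another Markov chain, or several, with unknown laws. Then \eqref{model} is a factorial hidden Markov model \cite{GJ} with continuous states, and the question is that of separating sources with a single sensor \cite{Ro}. Identifiability results exist for sources with a finite alphabet \cite{BM}. We know of none for nonparametric chains with continuous states. The three-observation argument for finite hidden Markov models \cite{AMR,GCR} does not apply, because the hidden state is $k$-dimensional and all the states with the same weighted sum have the same emission law.

We show that the chains can be separated, whatever their number, from the law of $(Y_1,Y_2,Y_3)$. The noise can be unknown, and can be for instance i.i.d. with an arbitrary law, Gaussian with an arbitrary covariance, or a sum of such processes. The chains need not have distinct laws, and their transition operators need not be injective. We then show that blindness has no cost in the rate. When the chains differ at the boundary and the noise is as in \cite{La1}, each $\Pi_r$ is estimated at the rate above with $\gamma$ replaced by $\gamma+k-1$. For $\varepsilon=0$ we prove that this rate is optimal, even for a statistician who knows the laws of the $k-1$ other chains.

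The proof uses the complex zeros of characteristic functions, which usually are an obstacle to deconvolution. The idea of undoing a multidimensional convolution by separating ``zero sheets'' is due to Lane and Bates \cite{LB} in image processing, where it rests on the generic irreducibility of the transforms. Complex zeros also play a part in \cite{GLL1,GLL2}. In our setting the transform of a chain may be reducible. We prove, by a monodromy argument, that its zero set has nevertheless a single component near infinity. We then use the Markov property to show that this component determines the chain.

Section 2 contains the assumptions and Section 3 the estimator. The results are stated in Section 4. Examples, and cases where separation is impossible, are given in Section 5. Section 6 is devoted to the proofs.

\section{Notations and Assumptions}

We write $\|\cdot\|$ for $L^2$ norms. The H\"older norm $\|\cdot\|_\beta$ bounds the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older constant of exponent $\beta+1-\lceil\beta\rceil$ of the last ones. Functions on $[0,1]^d$ are extended by zero, and
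$$g^*(z)=\int e^{z\cdot x}g(x)\,dx,\qquad z\in\C^d,$$
is the Laplace transform. The letters $c,C$ denote positive constants which may change from line to line.

For a stationary chain, $F$ is the density of $(X_1,X_2)$. Its two marginals are equal to the stationary density $f$, and $\Pi(x,y)=F(x,y)/f(x)$. We put
$$\Phi(s,z,t)=\E\, e^{sX_1+zX_2+tX_3}.$$
An index $r$ refers to the chain $X^{(r)}$. The first two assumptions are made on each chain.

\begin{description}
\item[A1] The density $F$ is positive and of class $C^2$ on $[0,1]^2$.
\item[A2] We have $F(0,0)F(1,1)\ne F(0,1)F(1,0)$, and the functions
$$A(x)=\frac{F(1,x)}{F(0,x)},\qquad B(x)=\frac{F(x,1)}{F(x,0)}$$
are strictly monotone on some interval $[0,x_0]$, $x_0>0$.
\item[A3] For $\xi$ near $0$ in $\R^3$,
$$\ln\E\, e^{i\xi\cdot(\varepsilon_1,\varepsilon_2,\varepsilon_3)}=\sum_{l=1}^L\psi_l(e_l\cdot\xi)+\chi(i\xi).$$
Here $L$ is finite, $e_l\in\R^3\setminus\{0\}$, and the $\psi_l$ are continuous. The function $\chi$ is holomorphic near $0$, and its first derivatives extend to meromorphic functions on $\C^3$ whose polar sets have only algebraic irreducible components.
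\end{description}

Assumption A2 says that the dependence is felt at the boundary. It holds if $\Pi(x',y)/\Pi(x,y)$ is strictly increasing in $y$ for all $x<x'$, or strictly decreasing for all $x<x'$. It also holds on an open dense subset, for the $C^2$ topology, of the densities satisfying A1, since $A'(0)B'(0)\neq0$ implies its second part. Noises satisfying A3 are listed in Section \ref{noises}.

The rates of convergence require two further assumptions.

\begin{description}
\item[A4] The $k$ numbers $a_r^{-1}\ln[F_r(0,0)/F_r(1,0)]$ are distinct, and so are the $k$ numbers $a_r^{-1}\ln[F_r(0,0)/F_r(0,1)]$.
\item[A5] The $\varepsilon_j$ are i.i.d. with a known characteristic function $\varphi$, and
$$|\varphi(u)|\ge c_0(1+u^2)^{-\gamma/2}\exp(-c_1|u|^\rho)$$
for some $c_0,c_1>0$ and $\gamma,\rho\ge0$.
\end{description}
The case $\varepsilon=0$ is allowed in A5, with $\gamma=\rho=0$.

\section{Estimation procedure}

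\subsection{Parameter space}

Fix $\beta>2$ and $M\ge1$. Let $\Theta$ be the set of parameters $\theta=(k,b,(a_r,F_r)_{r\le k})$ such that
$$1\le k\le M,\quad |b|\le M,\quad M^{-1}\le a_r\le M,\quad F_r\ge M^{-1},\quad \|F_r\|_\beta\le M,$$
each $F_r$ being a density with equal marginals. With the $C^2$ topology on the densities, $\Theta$ is compact. Neither A2 nor A4 is imposed on its elements. The labels of the chains are arbitrary, so the loss is
$$d^2(\theta,\theta')=|b-b'|^2+\min_\pi\sum_{r=1}^k\big(|a_r-a'_{\pi(r)}|^2+\|F_r-F'_{\pi(r)}\|^2\big),$$
where $\pi$ ranges over permutations. If $k\ne k'$ we set $d(\theta,\theta')=1$.

\subsection{Estimation of $k$}

Under A5,
$$\hat\phi(\xi)=\frac1n\sum_{j=1}^n\frac{e^{i(\xi_1Y_j+\xi_2Y_{j+1}+\xi_3Y_{j+2})}}{\varphi(\xi_1)\varphi(\xi_2)\varphi(\xi_3)}$$
is an unbiased estimator of
$$\phi_\theta(\xi)=e^{ib(\xi_1+\xi_2+\xi_3)}\prod_{r=1}^k\Phi_r(ia_r\xi).$$
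We take for $\hat k$ the number of chains of a minimizer over $\Theta$ of $\int_{[-1,1]^3}|\hat\phi-\phi_\theta|^2$.

\subsection{Estimation of the transition densities}

Let $w_k(u,v)=[(1+u^2)(1+v^2)]^{(k-1)/2}$ and
$$N_{k,m}(\psi)^2=\int_{[-1,1]^3}|\psi|^2+\iint_{[-m,m]^2}|\psi(u,v,0)|^2w_k(u,v)^2\,du\,dv.$$
The second term involves pairs of observations and provides the resolution. The first one involves triples, at low frequencies only, and removes the ambiguities left by pairs. Given cut-offs $m_k\ge1$ for $k\le M$, define
$$\tilde\theta\in\underset{\theta\in\Theta,\ k(\theta)=\hat k}{\arg\min}\ N_{\hat k,m_{\hat k}}(\hat\phi-\phi_\theta),\qquad
\tilde\Pi_r(x,y)=\frac{\tilde F_r(x,y)}{\int_0^1\tilde F_r(x,y')\,dy'}.$$
Both contrasts are continuous on a compact set, so measurable minimizers exist. The bounds defining $\Theta$ give
\begin{equation}\label{quot}
\|\tilde\Pi_l-\Pi_r\|\le C\|\tilde F_l-F_r\|\qquad\text{for all }l,r.
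\end{equation}

\section{Results}

The main result is that the decomposition \eqref{model} is unique.

\begin{thm}\label{ident}
Consider two models of the form \eqref{model}, with $k\ge0$ and $k'\ge0$ chains, both satisfying A1--A3. If they give the same law to $(Y_1,Y_2,Y_3)$, then $k=k'$ and, after relabelling,
$$a_r=a_r',\qquad F_r=F'_r,\qquad \Pi_r=\Pi'_r\qquad(1\le r\le k).$$
\end{thm}

The characteristic functions of the chains are nonzero on a dense set. Hence the law of the process $(Y_j)$ also determines that of $(b+\varepsilon_j)$. The number three is the smallest possible, so a procedure based on the law of pairs, like that of \cite{La1}, cannot always succeed.

\begin{prop}\label{pairs}
There are two models with $k=2$ and $\varepsilon=0$, satisfying A1 and A2, which differ by more than a relabelling and give the same law to $(Y_1,Y_2)$.
\end{prop}

We turn to the risk of the estimator. Put
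$$\Delta_k(m)=\int_{-m}^m(1+u^2)^{k-1}|\varphi(u)|^{-2}du.$$

\begin{thm}\label{upper}
Assume A5, and let $\K$ be a compact subset of $\Theta$ whose elements satisfy A2 and A4. There is a constant $C$, independent of $n$ and of the cut-offs, such that for every $\theta\in\K$ with $k$ chains,
$$\E\, d^2(\tilde\theta,\theta)\le C\Big(m_k^{-2\beta}+\frac{\Delta_k(m_k)^2}{n}\Big).$$
\end{thm}

Balancing the two terms gives the following rates. By \eqref{quot} they also hold for the transition densities.

\begin{cor}\label{rates}
Under the assumptions of Theorem \ref{upper}, uniformly on $\K$ and for $n$ large:
\begin{itemize}
\item if $\rho=0$ and $m_k=n^{1/(2\beta+4\gamma+4k-2)}$, then
$$\E\, d^2(\tilde\theta,\theta)\le Cn^{-\frac{2\beta}{2\beta+4(\gamma+k-1)+2}};$$
\item if $\rho>0$ and $m_k=(\ln n/(8c_1))^{1/\rho}$, then $\E\, d^2(\tilde\theta,\theta)\le C(\ln n)^{-2\beta/\rho}$.
\end{itemize}
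\end{cor}

For $k=1$ these are the rates of \cite{La1}. Each additional chain acts like a known noise of index one, although it is dependent and its law is unknown. The next theorem shows that knowing its law would not help.

\begin{thm}\label{lower}
Let $\varepsilon=0$, and let $\theta\in\Theta$ have $k\le\beta+1$ chains. For $0<\eta<1/M$, let $\K_\eta$ be the set of parameters obtained from $\theta$ by replacing $F_1$ with a density $F_1'$ which has equal marginals, equals $F_1$ outside $[1/3,2/3]^2$, and satisfies $\|F_1'-F_1\|_\beta\le\eta$. There is $c>0$ such that, for $n$ large,
$$\inf_{\hat\Pi}\sup_{\theta'\in\K_\eta}\E_{\theta'}\|\hat\Pi-\Pi'_1\|^2\ge c\,n^{-\frac{2\beta}{2\beta+4k-2}}.$$
The infimum is over all estimators based on the whole sample, including those which depend on $\theta$.
\end{thm}

Assumptions A2 and A4 involve the densities only on the boundary of the square. If they hold at $\theta$, they hold on $\K_\eta$, and Corollary \ref{rates} applies to $\K_\eta$ with a larger $M$. So, for $\varepsilon=0$ and $k\le\beta+1$, the rate is optimal in the neighbourhood of every such parameter.

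Note that the rates cover less ground than Theorem \ref{ident}. They use A4, the knowledge of $\beta$ and $M$, and the knowledge of the law of $\varepsilon_1$. The contrast is not convex, and we do not discuss its numerical minimization.

\section{Examples}

\subsection{Reflected diffusions}

Let $X$ be a diffusion on $[0,1]$, reflected at both ends, with smooth coefficients and positive diffusion coefficient, sampled with step $\tau$. Its transition density $p_\tau$ is smooth and positive, and $A=B$ by reversibility. The function $B=p_\tau(\cdot,1)/p_\tau(\cdot,0)$ is nondecreasing by total positivity \cite{KM}, and it is not constant for small $\tau$. Its derivative solves a linear parabolic equation in $(\tau,x)$, so it is positive on $(0,1)$ by the strong maximum principle. Thus A1 and A2 hold, and any finite sum of independent sampled diffusions of this kind can be separated.

\subsection{Bounded autoregressive processes}

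Let $\Pi(x,\cdot)$ be the density of $\mathcal N(\mu(x),\sigma^2)$ conditioned on $[0,1]$, with $\mu$ of class $C^2$. Up to constant factors,
$$A(x)=e^{x(\mu(1)-\mu(0))/\sigma^2},\qquad B(x)=e^{\mu(x)/\sigma^2}.$$
So A2 holds when $\mu(0)\ne\mu(1)$ and $\mu$ is strictly monotone near $0$.

Another example is $F(x,y)=1+\alpha(2x-1)(2y-1)$ with $0<|\alpha|<1$. It satisfies A1 and A2, although its transition operator has rank two.

\subsection{Noises}\label{noises}

The following processes satisfy A3, and so do their independent sums.
\begin{itemize}
\item I.i.d. sequences and their finite moving averages, with no assumption on the law. Here $\chi=0$.
\item Gaussian processes with any covariance. Here $\chi$ is a polynomial.
\item Linear processes $\sum_lc_l\zeta_{j-l}$, where $\sum c_l^2<\infty$ and the $\zeta_l$ are i.i.d., centered, with all exponential moments. The Laplace transform is entire and vanishes only on planes. Long memory is allowed.
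\item Sampled Cox--Ingersoll--Ross processes. The Laplace transform is a power of a polynomial.
\end{itemize}
In particular, the three models of \cite[Section 5]{La1} can appear in \eqref{model} as unknown noises.

\subsection{Cases where separation fails}

The sum of two independent Gaussian AR(1) processes with the same coefficient is again such a process. The same is true of two Cox--Ingersoll--Ross processes which differ only by their dimension. So the conclusion of Theorem \ref{ident} is false for general Markov chains on unbounded state spaces. It is also false under A1 alone: the construction of Section \ref{proofpairs}, started from $F=1$, gives two different pairs of i.i.d. sequences whose sums have the same law.

\section{Proofs}

We use some classical facts of complex analysis \cite{Ch,Ho}. The zero set of a nonzero entire function on $\C^3$ is a locally finite union of irreducible hypersurfaces, its components. Each component $V$ is the divisor of an entire function $D$, and $D$ divides every entire function vanishing on $V$. A product vanishes on $V$ only if one of its factors does. We also use the extension theorems of Riemann and Hartogs.

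Throughout, $\omega(z)=1+|e^z|$. For a function $g$ on $[0,1]$ with $g(0)g(1)\neq0$, we put $\Lambda(g)=\{z\in\C: e^z=g(0)/g(1)\}$. Lemmas \ref{zeros} and \ref{remov} are stated and proved in Section \ref{tech}.

\subsection{The principal sheet of a chain}

Fix a chain satisfying A1 and A2. For $s,t\in\C$ let
$$g^-_s(x)=\int_0^1e^{sy}F(y,x)\,dy,\qquad g^+_t(x)=\int_0^1\Pi(x,y)e^{ty}dy,\qquad g_{s,t}=g_s^-g_t^+.$$
The Markov property reads $\Phi(s,z,t)=g_{s,t}^*(z)$. By integration by parts and \eqref{RL}, as $|s|\to\infty$ and $|t|\to\infty$ we have, in $C^1([0,1])$,
\begin{equation}\label{asym}
\begin{aligned}
sg_s^-&=e^sF(1,\cdot)-F(0,\cdot)+o(\omega(s)),\\
tg_t^+&=e^t\Pi(\cdot,1)-\Pi(\cdot,0)+o(\omega(t)).
\end{aligned}
\end{equation}
Let $\mathcal O=\{(s,t):g_{s,t}(0)g_{s,t}(1)\ne0\}$. This set contains $\R^2$. It is the product of the complements of two discrete sets, hence connected.

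\begin{prop}\label{sheet}
The zero set of $\Phi$ has a component $V$ with the following properties. Write $\Phi=DW$, where $D$ has divisor $V$.
\begin{enumerate}
\item For every $(s,t)\in\mathcal O$, the function $W(s,\cdot,t)$ has finitely many zeros.
\item For some $R$, the function $W$ has no zero in $\mathcal U=\{|s|>R,\ |z|>R,\ |t|>R\}$.
\end{enumerate}
\end{prop}

We call $V$ the \emph{principal sheet} of the chain.

\begin{proof}
\emph{Step 1: a lower bound.} By Lemma \ref{zeros}, the large zeros of $s\mapsto g_s^-(0)$ and $s\mapsto g_s^-(1)$ are simple, and they approach respectively
$$\ln\frac{F(0,0)}{F(1,0)}+2\pi i\mathbb Z\qquad\text{and}\qquad\ln\frac{F(0,1)}{F(1,1)}+2\pi i\mathbb Z.$$
These two progressions are disjoint by A2. Surround their points by open discs of a fixed radius less than $1$, with disjoint closures. Let $R_0$ be a large odd multiple of $\pi$. A circle centered at $0$ whose radius is an odd multiple of $\pi$, at least $R_0$, meets none of the closed discs. Let $\mathcal S$ be the set $\{|s|>R_0\}$ with the discs removed. Define $\mathcal T$ in the same way from $g_t^+(0)$ and $g_t^+(1)$.

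By \eqref{asym}, the functions $st\,g_{s,t}/(\omega(s)\omega(t))$, for $(s,t)\in\mathcal S\times\mathcal T$, form a relatively compact subset of $C^1$. Their values at $0$ and $1$ stay away from zero. Lemma \ref{zeros} gives $R_1$ and $c$ such that
\begin{equation}\label{minor}
|szt\,\Phi(s,z,t)|\ge c\,\omega(s)\omega(z)\omega(t)
\end{equation}
whenever $(s,t)\in\mathcal S\times\mathcal T$, $|z|\ge R_1$ and $\operatorname{dist}(z,\Lambda(g_{s,t}))\ge1/2$. In particular, the real parts of the zeros of $\Phi(s,\cdot,t)$ are bounded uniformly on $\mathcal S\times\mathcal T$.

\emph{Step 2: monodromy.} Take a zero $s_*$ of $s\mapsto g_s^-(0)$ with $|s_*|>R_0$. It is simple, and $g_{s_*}^-(1)\ne0$. Consider the loop in $\mathcal O$ on which $t=0$ and $s$ runs over a small circle around $s_*$. Along it, a continuous determination $\lambda$ of $\ln[g_{s,t}(0)/g_{s,t}(1)]$ increases by $2\pi i$.

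By Lemma \ref{zeros}, for $|j|$ large, $\Phi(s,\cdot,t)$ has exactly one zero $z_j$ within $1/2$ of $\lambda+2\pi ij$. This zero is simple, and there are no other large zeros. A simple zero belongs to only one component, and stays on it when $(s,t)$ moves. One turn takes $z_j$ to $z_{j+1}$. So all the $z_j$ with $j$ large and positive lie on one component $V$. Let $D$ have divisor $V$.

For $j$ large, no zero of $\Phi(s,\cdot,t)$ lies on the boundary of the moving strip $|\im(z-\lambda)|<(2j+1)\pi$, and the zeros inside it remain bounded. The number of zeros of $D(s,\cdot,t)$ in the strip is therefore constant along the loop. After one turn, the strip has gained the point $z_{j+1}$ and lost the point $z_{-j}$. Since the first is a zero of $D$, so is the second. Hence all the large zeros over the base point lie on $V$.

Join the base point to the center of any closed ball in $\mathcal O$ by a path, and continue along the radii. The variation of $\lambda$ on these paths is bounded, so all sufficiently large zeros can be followed. Thus the zeros of $W(s,\cdot,t)$ are bounded, locally uniformly on $\mathcal O$. This proves (1). By the argument principle their number $N$ is constant, and they are the roots $\zeta_1,\dots,\zeta_N$ of a monic polynomial whose coefficients are holomorphic on $\mathcal O$.

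\emph{Step 3: the $\zeta_l$ are bounded at infinity.} Let $\Omega=\{|s|>R_0,\ |t|>R_0\}$. Apart from isolated points, a point of $\Omega\setminus\mathcal O$ is a zero of exactly one of the four functions $g_s^-(0)$, $g_s^-(1)$, $g_t^+(0)$, $g_t^+(1)$. At such a point one of $g_{s,t}(0)$, $g_{s,t}(1)$ is nonzero. By \eqref{ipp}, the $\re\zeta_l$ are then bounded from below or from above nearby. Lemma \ref{remov} extends the coefficients across these points, and Hartogs' theorem extends them to the whole of $\Omega$.

The elementary symmetric functions of the $e^{\zeta_l}$, and those of the $e^{-\zeta_l}$, are holomorphic on $\Omega$. They are bounded on $\mathcal S\times\mathcal T$ by Step 1. They are therefore bounded on $\Omega$, by the maximum principle in the removed discs, one variable at a time. So the $\re\zeta_l$ are bounded on $\Omega$. Lemma \ref{remov}, in the coordinates $(1/s,1/t)$, now shows that the $\zeta_l$ are bounded for $|s|,|t|\ge2R_0$.

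It follows that, for $R$ large, the zeros of $W$ in $\mathcal U$ all lie over $\Omega\setminus\mathcal O$. If there were any, $W$ would vanish on a plane $\{s=s_1\}$ with $|s_1|>R_0$, or on a similar plane $\{t=t_1\}$. Then $g^-_{s_1}$ or $g^+_{t_1}$ would vanish identically. This is impossible, because their values at $0$ and $1$ are not both zero.
\end{proof}

\begin{lem}\label{division}
Let $p\in L^1([0,1]^3)$ and suppose that $p^*$ vanishes on $V$. Then $p^*/\Phi$ is given on $\mathcal U$ by a convergent power series in $1/s$, $1/z$, $1/t$.
\end{lem}

\begin{proof}
By Proposition \ref{sheet} the quotient is holomorphic on $\mathcal U$, so it has a Laurent expansion. Where \eqref{minor} holds, \eqref{RL} shows that it is $o(|szt|)$ as $\max(|s|,|z|,|t|)\to\infty$. By the maximum principle in $z$, this remains true near the points of $\Lambda(g_{s,t})$. Apply Cauchy's estimates on tori for which $|s|$ and $|t|$ are odd multiples of $\pi$, and let one of the three radii tend to infinity. Every coefficient with a positive exponent vanishes.
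\end{proof}

\subsection{The principal sheet determines the chain}

We also need an infinitesimal version of this fact. Let $h\in L^2([0,1]^2)$ have integral zero and two equal marginals $\bar h$. The derivative of $\Phi$ with respect to $F$ in the direction $h$ is the Laplace transform $\dot\Phi_h$ of
$$h(x_1,x_2)\Pi(x_2,x_3)+F(x_1,x_2)\frac{h(x_2,x_3)-\bar h(x_2)\Pi(x_2,x_3)}{f(x_2)}.$$
Integrating out $x_3$ or $x_1$ gives $\dot\Phi_h(s,z,0)=h^*(s,z)$ and $\dot\Phi_h(0,z,t)=h^*(z,t)$.

\begin{prop}\label{rigid}
Let $F$ satisfy A1 and A2, with principal sheet $V$.
\begin{enumerate}
\item[(a)] If a second chain satisfies A1 and its transform $\Phi'$ vanishes on $V$, then $F'=F$.
\item[(b)] If $\dot\Phi_h$ vanishes on $V$, then $h=0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Psi=\Phi'$ in case (a) and $\Psi=\dot\Phi_h$ in case (b). Write $\Psi(s,z,t)=\psi_{s,t}^*(z)$, where $\psi_{s,t}$ is a function on $[0,1]$. By Lemma \ref{division},
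$$\frac\Psi\Phi=\sum_{l\ge0}b_l(s,t)(-z)^{-l}\qquad\text{on }\mathcal U.$$
For $l\geq1$ and $\re z<0$, $(-z)^{-l}$ is the Laplace transform of $x^{l-1}/(l-1)!$ on $\R_+$. Hence
$$\psi_{s,t}=b_0\,g_{s,t}+\kappa_{s,t}*g_{s,t},\qquad\kappa_{s,t}(x)=\sum_{l\ge1}b_l(s,t)\frac{x^{l-1}}{(l-1)!}\quad(x\ge0).$$
We shall prove that $\kappa=0$.

In case (a), let $s,z,t$ tend to $-\infty$ through real values. This shows that $b_0(\infty,\infty)$ is the ratio of the two densities of $(X_1,X_2,X_3)$ at the origin, which is positive. In this case we replace $\kappa$ by $\kappa/b_0$, for $|s|$ and $|t|$ large. Put
$$J_{s,t}(x)=\frac{(\kappa_{s,t}*g_{s,t})(x)}{g_{s,t}(x)}.$$

\emph{Step 1: the Markov property.} In case (a), $\psi_{s,t}(x)/g_{s,t}(x)=b_0(1+J)$ is the product of a function of $(s,x)$ and a function of $(t,x)$. In case (b), $\psi_{s,t}(x)/g_{s,t}(x)=b_0+J$ is the sum of two such functions.

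Take large $s_1,s_2,t_1,t_2$ such that the four functions $g_{s_p,t_q}$ have no zero, and write $J_{pq}=J_{s_p,t_q}(x)$. These are continuous in $x$ and vanish at $x=0$, which allows us to eliminate $b_0$. We obtain, for all $x\in[0,1]$,
\begin{equation}\label{four}
J_{11}+J_{22}-J_{12}-J_{21}+\epsilon\,(J_{11}J_{22}-J_{12}J_{21})=0,
\end{equation}
with $\epsilon=1$ in case (a) and $\epsilon=0$ in case (b).

\emph{Step 2: a limit.} Suppose $\kappa\ne0$. Expand $\kappa_{s,t}=\sum_{p,q\ge0}\kappa^{pq}s^{-p}t^{-q}$, where the $\kappa^{pq}$ are entire functions of $x$. Let $\nu$ be the smallest value of $p+q$ with $\kappa^{pq}\ne0$. Choose an integer $K\ge1$ such that
$$\kappa_\infty=\sum_{p+q=\nu}K^{-q}\kappa^{pq}\ne0.$$
For small $\lambda,\mu>0$, take $s=2\pi ij+\ln\lambda$ and $t=2\pi iKj+\ln\mu$, and let the integer $j$ tend to infinity. Uniformly on $[0,1]$ we have $(2\pi ij)^\nu\kappa_{s,t}\to\kappa_\infty$ and, by \eqref{asym},
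$$st\,g_{s,t}\to g_\infty\,(1-\lambda A)(1-\mu B),\qquad g_\infty=F(0,\cdot)\,\Pi(\cdot,0)>0.$$
Fix $x$, and put $\lambda'=\lambda/(1-\lambda A(x))$ and $\mu'=\mu/(1-\mu B(x))$. Let $\bar A(y)=A(x)-A(y)$ and $\bar B(y)=B(x)-B(y)$. Then $(2\pi ij)^\nu J_{s,t}(x)$ tends to
$$I(1)+\lambda'I(\bar A)+\mu'I(\bar B)+\lambda'\mu'I(\bar A\bar B),$$
where
$$I(u)=\int_0^xu(y)\,\kappa_\infty(x-y)\frac{g_\infty(y)}{g_\infty(x)}\,dy.$$
Use two values of $\lambda$ and two values of $\mu$ in \eqref{four}, multiply by $(2\pi ij)^\nu$ and pass to the limit. After division by $(\lambda_1'-\lambda_2')(\mu_1'-\mu_2')$,
\begin{equation}\label{cov}
I(\bar A\bar B)+\epsilon'\big[I(1)I(\bar A\bar B)-I(\bar A)I(\bar B)\big]=0,
\end{equation}
where $\epsilon'=\epsilon$ if $\nu=0$ and $\epsilon'=0$ otherwise.

\emph{Step 3: monotonicity.} Let $\alpha x^l$, with $\alpha\neq0$, be the first term of the Taylor series of $\kappa_\infty$. As $x\to0$, the weight in $I$ is $\alpha(1+O(x))\,\sigma(dy)$, where $\sigma(dy)=(x-y)^ldy$ on $[0,x]$.

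By A2, for small $x$ each of $\bar A$, $\bar B$ has a constant sign on $[0,x)$, and their absolute values are positive and decreasing. Thus $S=\int|\bar A\bar B|\,d\sigma$ is positive and $|I(\bar A\bar B)|\ge|\alpha|S/2$. Chebyshev's inequality for two decreasing functions gives
$$|I(\bar A)I(\bar B)|\le C\int|\bar A|\,d\sigma\int|\bar B|\,d\sigma\le C\sigma([0,x])\,S=o(S).$$
Since $I(1)\to0$, this contradicts \eqref{cov}. Hence $\kappa=0$.

\emph{Step 4: stationarity.} The meromorphic function $\Psi/\Phi$ therefore does not depend on $z$. Consider the function $F'^*/F^*$ in case (a), or $h^*/F^*$ in case (b), near the origin of $\C^2$. Setting $t=0$ shows that it does not depend on its second variable. Setting $s=0$ shows that it does not depend on its first variable. It is thus equal to its value at the origin, which is $1$ in case (a) and $0$ in case (b).
\end{proof}

\subsection{Proof of Theorem \ref{ident}}

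Consider the meromorphic function on $\C^3$
$$\Xi=\prod_{r=1}^k\Phi_r(a_r\,\cdot)\Big/\prod_{r=1}^{k'}\Phi'_r(a'_r\,\cdot).$$
Let $V$ be one of the hypersurfaces $a_r^{-1}V_r$ or $a_r'^{-1}V_r'$, and let $D$ have divisor $V$. By Lemma \ref{zeros} and Proposition \ref{sheet}(1), $V$ meets the line $\{s=t=0\}$ in an infinite discrete set. So $V$ is not algebraic, and none of the cofactors $W_r(a_r\,\cdot)$, $W'_r(a_r'\,\cdot)$ vanishes on it. The order of $\Xi$ along $V$ is then
$$\nu=\#\{r:a_r^{-1}V_r=V\}-\#\{r:a_r'^{-1}V_r'=V\}.$$
We claim that $\nu=0$.

The laws of $(Y_1,Y_2,Y_3)$ are equal. Hence $\ln\Xi(i\xi)$ has, for small real $\xi$, a representation $\sum_{l=1}^L\psi_l(e_l\cdot\xi)+\chi(i\xi)$ as in A3. For each $l$ there is a real vector $v_l\perp e_l$ such that $\partial_{v_l}D$ does not vanish identically on $V$. Indeed, otherwise the tangent plane of $V$ would be constant and $V$ would be a plane. Take also a real vector $v_0$ such that $\partial_{v_0}D$ does not vanish identically on $V$.

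The operator $\mathcal D=\partial_{v_0}\cdots\partial_{v_L}$ annihilates each $\psi_l(e_l\cdot\xi)$ in the sense of distributions. So $\mathcal D\ln\Xi=\mathcal D\chi$ near the origin, and then on $\C^3$ as meromorphic functions. The right-hand side has no pole along $V$, since $V$ is not algebraic. Near a generic point of $V$, the left-hand side is
$$\nu\,(-1)^LL!\,\frac{\prod_{l=0}^L\partial_{v_l}D}{D^{L+1}}+O(|D|^{-L}).$$
Therefore $\nu=0$.

It follows that $k=k'$ and that $a_r^{-1}V_r=a_r'^{-1}V'_r$ after relabelling. On the line $\{s=t=0\}$, consecutive large points of $a_r^{-1}V_r$ are at distance $2\pi/a_r+o(1)$. Thus $a_r=a_r'$ and $V_r=V_r'$. Proposition \ref{rigid}(a) gives $F_r=F_r'$. \qed

\subsection{Proof of Proposition \ref{pairs}}\label{proofpairs}

Choose a real polynomial $\psi$ on $[0,1]$ with
$$\psi^*(0)=\psi^*(\pm2\pi i)=0,\qquad\psi(0)=\psi'(0)=1,\qquad\psi(1)=2.$$
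For small $\alpha>0$, the density $F(x,y)=1+\alpha\psi(x)\psi(y)$ satisfies A1 and A2, with $A'(0)B'(0)\ne0$. For $a>0$ and $g$ such that $g^*(\pm2\pi i)=0$, the function
$$T_ag(x)=a^2g(x)+2\pi(1-a^2)\int_0^x\sin(2\pi(x-y))g(y)\,dy$$
vanishes outside $[0,1]$. Its transform is $\pi_ag^*$, where $\pi_a(z)=(4\pi^2+a^2z^2)/(4\pi^2+z^2)$.

Let $F^a=(T_a\otimes T_a)F$. This function is symmetric, has integral one, and tends to $F$ in $C^2$ as $a\to1$. So for $a\ne1$ close to $1$, both $F^a$ and $F^{1/a}$ satisfy A1 and A2, and $F^a\neq F$. Take the gains $1$ and $a$. Since $\pi_a(z)\pi_{1/a}(az)=1$, the pairs of densities $(F,F)$ and $(F^a,F^{1/a})$ give the same law to $(Y_1,Y_2)$. \qed

\subsection{Proof of Theorem \ref{upper}}

Constants and $o(\cdot)$ terms in this subsection are uniform over $\theta\in\K$. Put $G_r(z,t)=F_r^*(a_rz,a_rt)$ and
$$P_r(t)=\frac1{a_r}\int_0^1F_r(0,y)e^{a_rty}dy,\qquad Q_r(t)=\frac1{a_r}\int_0^1F_r(1,y)e^{a_rty}dy.$$
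By \eqref{ipp}, the leading term of $zG_r(z,t)$ for large $z$ is
$$E_r(z,t)=Q_r(t)e^{a_rz}-P_r(t).$$
As $\re t\to-\infty$, we have $-a_r^2tP_r(t)\to F_r(0,0)$ and $-a_r^2tQ_r(t)\to F_r(1,0)$, uniformly in $\im t$. By A4 and compactness, we can fix $\tau>0$ with the following property.

\begin{description}
\item[(S)] For $\re t=-\tau$, the numbers $|tP_r(t)|$ and $|tQ_r(t)|$ lie in $[c,C]$. The zeros of $E_1(\cdot,t),\dots,E_k(\cdot,t)$ lie on $k$ vertical lines at mutual distances at least $c$.
\end{description}
We choose $\tau$ so that (S) also holds when the two variables of the $F_r$ are exchanged.

The first lemma identifies $\theta$ among all the elements of $\Theta$.

\begin{lem}\label{global}
If $\theta\in\K$, $\theta'\in\Theta$ and $\phi_\theta=\phi_{\theta'}$ on $[-1,1]^3$, then $d(\theta,\theta')=0$.
\end{lem}

\begin{proof}
The two Laplace transforms agree on $\C^3$. At $(0,z,0)$, the first one is of order $e^{bz}|z|^{-k}$ as $z\to-\infty$, and of order $e^{(b+\sum a_r)z}z^{-k}$ as $z\to+\infty$. So $b=b'$, $k=k'$ and $\sum a_r=\sum a_r'$.

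By irreducibility, for each $r$ there is $l=l(r)$ such that $\Phi'_l(a'_l\,\cdot)$ vanishes on $a_r^{-1}V_r$. Restrict to the line $\{s=0,\ t=-\tau\}$ and use Lemma \ref{zeros} and Proposition \ref{sheet}(1). The large points of $a_r^{-1}V_r$ are asymptotic to the zeros of $E_r(\cdot,-\tau)$, which form a progression of step $2\pi i/a_r$. The large zeros of $\Phi_l'(a_l'\,\cdot)$ are asymptotic to a progression of step $2\pi i/a_l'$. The two progressions must lie on the same vertical line, and $a'_{l(r)}\ge a_r$.

By (S), the map $r\mapsto l(r)$ is a permutation. Since the sums of the gains agree, $a'_{l(r)}=a_r$. Proposition \ref{rigid}(a) concludes.
\end{proof}

The second lemma shows that, at first order, pairs determine everything but the low frequencies. For $h=(h_1,\dots,h_k)\in L^2([0,1]^2)^k$, put
$$H_r(z,t)=h_r^*(a_rz,a_rt),\qquad \mathcal L(z,t)=\sum_{r=1}^kH_r(z,t)\prod_{l\ne r}\big(ztG_l(z,t)\big).$$

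\begin{lem}\label{fred}
There is a compact set $Z\subset\C^2$ such that, for all $\theta\in\K$ and all $h$,
$$\|h\|\le C\|\mathcal L\|_{L^2(i\R^2)}+C\max_r\sup_Z|h_r^*|.$$
\end{lem}

\begin{proof}
Fix $t$ with $\re t=-\tau$, and let $|\cdot|_2$ be the $L^2$ norm on the line $\re z=-\tau$. For transforms of functions supported in a fixed bounded interval, the $L^2$ norms on vertical lines with bounded abscissas are equivalent. Let
$$\mathcal L_0=\sum_rH_r\prod_{l\ne r}(tE_l).$$
As a function of $z$, it is the transform of an $L^2$ function supported in $[0,\sum a_l]$.

At the zeros $z_{r,j}=z_{r,0}+2\pi ij/a_r$ of $E_r(\cdot,t)$, only the term of index $r$ remains. So (S) gives $|\mathcal L_0(z_{r,j},t)|\ge c|H_r(z_{r,j},t)|$. Then
$$|H_r(\cdot,t)|_2^2\le C\sum_j|H_r(z_{r,j},t)|^2\le C\sum_j|\mathcal L_0(z_{r,j},t)|^2\le C|\mathcal L_0(\cdot,t)|_2^2.$$
The first inequality is Parseval's formula on $[0,a_r]$. The last one is the same formula, after covering $[0,\sum a_l]$ by a bounded number of intervals of length $a_r$.

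As in \eqref{asym}, the functions $x\mapsto t\int F_l(x,y)e^{a_lty}dy$, for $\re t=-\tau$ and $\theta\in\K$, form a relatively compact subset of $C^1$. By \eqref{ipp}, $ztG_l-tE_l$ is bounded on $\re z=-\tau$ and tends to $0$ as $|\im z|\to\infty$, uniformly in $t$. The part of $\mathcal L-\mathcal L_0$ with $|\im z|$ large can thus be absorbed. For some $K$ independent of $t$,
$$\sum_r|H_r(\cdot,t)|_2^2\le C|\mathcal L(\cdot,t)|_2^2+C\sum_r\int_{-K}^K|H_r(-\tau+iu,t)|^2du.$$
Integrate over $\im t$. To the last term, apply the same inequality with $z$ and $t$ exchanged, for each $|u|\le K$. What remains is the norm of $\mathcal L$ on the plane $\re z=\re t=-\tau$, and an integral of $\sum|H_r|^2$ over a compact set. Finally $\mathcal L$ is the transform of an $L^2$ function with bounded support, so its norm on this plane is equivalent to its norm on $i\R^2$.
\end{proof}

\begin{prop}\label{stab}
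For all $m\ge1$, all $\theta\in\K$, and all $\theta'\in\Theta$ with the same number $k$ of chains,
$$d(\theta,\theta')\le C\big(N_{k,m}(\phi_{\theta'}-\phi_\theta)+m^{-\beta}\big).$$
\end{prop}

\begin{proof}
Write $N=N_{k,m}(\phi_{\theta'}-\phi_\theta)$. If the statement is false, there is a sequence of triples $(\theta,\theta',m)$, with $k$ fixed, along which $N+m^{-\beta}=o(d(\theta,\theta'))$. As $d$ is bounded, $N\to0$ and $m\to\infty$. By compactness and Lemma \ref{global}, we may assume after relabelling that $\theta$ and $\theta'$ tend to the same limit $\theta_\infty\in\K$.

Let $h_r=F'_r-F_r$, $\delta_0=b'-b$ and $\delta_r=a_r'-a_r$. Let $\delta$ be the Euclidean norm of $(\delta_0,\dots,\delta_k)$, and $\eta=\delta+\|h\|$. Then
$$\delta\to0,\qquad\|h\|_{C^2}\to0,\qquad N+m^{-\beta}=o(\eta).$$
We repeatedly use the bound, obtained by one integration by parts in each variable,
\begin{equation}\label{decay}
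|g^*(iu,iv)|\le\frac{C\|g\|_{C^2}}{(1+|u|)(1+|v|)},\qquad g\in C^2([0,1]^2).
\end{equation}
It shows that any $k-1$ factors of $\phi_\theta(u,v,0)$ compensate the weight $w_k$.

\emph{Step 1: high frequencies.} Let $T(U)^2$ be the integral of $\sum_r|h_r^*(iu,iv)|^2$ over $\max(|u|,|v|)\ge U/(2M)$. By \eqref{decay},
\begin{equation}\label{tail1}
T(U)\le C\|h\|_{C^2}U^{-1/2}.
\end{equation}
Extension by zero is bounded from $H^{1/4}((0,1)^2)$ to $H^{1/4}(\R^2)$, and $\|h_r\|_\beta\le2M$. The interpolation inequality between $L^2$ and the H\"older space then gives
\begin{equation}\label{tail2}
T(m)\le Cm^{-1/4}\|h\|_{H^{1/4}}\le C(m^{-\beta})^{\frac1{4\beta}}\|h\|^{1-\frac1{4\beta}}=o(\eta).
\end{equation}

\emph{Step 2: the gains.} Let $U=\min(m,\epsilon_0/\delta)$, where $\epsilon_0$ is a small constant. Then $U\to\infty$. Let $\theta^{(1)}$ have the level and the gains of $\theta'$ and the densities of $\theta$. We expand $\phi_{\theta^{(1)}}(u,v,0)$ in $(\delta_0,\dots,\delta_k)$, for $(u,v)$ in $\mathcal B=[U/2,U]\times[-1,1]$.

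By \eqref{decay}, the second derivatives are $O(U^{2-k})$. By \eqref{ipp}, at the point $(iu,iv)$ we have $iuG_r=E_r+o(1)$ and $\partial_{a_r}G_r=Q_re^{ia_ru}+o(1)$. Hence
$$(iu)^{k-1}e^{-ib(u+v)}(\phi_{\theta^{(1)}}-\phi_\theta)(u,v,0)=\mathcal E(iu,iv)+o(\delta)+O(U\delta^2),$$
where
$$\mathcal E(z,t)=\Big(\delta_0+\sum_r\delta_r\frac{Q_r(t)e^{a_rz}}{E_r(z,t)}\Big)\prod_rE_r(z,t).$$
We claim that $\int_{u_0}^{u_0+1}\int_{-1}^1|\mathcal E(iu,iv)|^2dv\,du\ge c\delta^2$ for every $u_0$. A translation in $u$ multiplies each $Q_r$ by a number of modulus one. These numbers, $\theta$, and the direction of $(\delta_0,\dots,\delta_k)$ range over a compact set. So it suffices to check that the entire function $\mathcal E$, with the $Q_r$ modified in this way, is not zero when $\delta\ne0$. At $t=-\tau$, the $k$ fractions have their poles on distinct lines by (S). So $\mathcal E=0$ forces $\delta_1=\dots=\delta_k=0$, and then $\delta_0=0$. The claim follows.

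For $\epsilon_0$ small, the $L^2(\mathcal B)$ norm of $w_k(\phi_{\theta^{(1)}}-\phi_\theta)$ is thus at least $c\sqrt U\delta$. That of $w_k(\phi_{\theta'}-\phi_{\theta^{(1)}})$ is at most $CT(U)$, by \eqref{decay}. Therefore
$$c\sqrt U\delta\le N+CT(U).$$
If $U=m$, we use \eqref{tail2}. If $U<m$, then $\sqrt U\delta=\epsilon_0U^{-1/2}$ and $T(U)$ is absorbed thanks to \eqref{tail1}. In both cases $\sqrt U\delta=o(\eta)$. In particular $\delta=o(\eta)$ and $\|h\|\sim\eta$.

Now let $\theta^{(2)}$ have the level and the gains of $\theta$ and the densities of $\theta'$. By \eqref{decay}, applied also to $xF_r'$ and $yF_r'$,
$$w_k(u,v)\,|\phi_{\theta^{(2)}}-\phi_{\theta'}|(u,v,0)\le C\,\frac{\min\{1,\delta(|u|+|v|)\}}{(1+|u|)(1+|v|)}.$$
On $[-1,1]^3$ the difference is $O(\delta)$. So $N_{k,m}(\phi_{\theta^{(2)}}-\phi_{\theta'})^2\le C\min(m\delta^2,\delta)\le CU\delta^2$, and
\begin{equation}\label{reduced}
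N_{k,m}(\phi_{\theta^{(2)}}-\phi_\theta)=o(\|h\|).
\end{equation}

\emph{Step 3: the densities.} By \eqref{decay}, \eqref{tail2} and \eqref{reduced}, the function $w_k[\prod(G_r+H_r)-\prod G_r]$ has norm $o(\|h\|)$ in $L^2(i\R^2)$. Its terms of degree at least two in the $H_r$ have norm $O(\|h\|_{C^2}\|h\|)$. Hence $\|\mathcal L\|_{L^2(i\R^2)}=o(\|h\|)$.

Extract a subsequence along which $h/\|h\|$ converges weakly to some $h^\infty$. The Laplace transforms converge locally uniformly, so $h^\infty\ne0$ by Lemma \ref{fred}. Each $h_r^\infty$ has integral zero and equal marginals.

On compact sets, $\Phi_r'-\Phi_r=\dot\Phi_{r,h_r}+O(\|h\|_\infty\|h\|)$. Divide the part of \eqref{reduced} relating to $[-1,1]^3$ by $\|h\|$ and pass to the limit. At the parameter $\theta_\infty$,
$$\sum_r\dot\Phi_{r,h_r^\infty}(a_r\,\cdot)\prod_{l\ne r}\Phi_l(a_l\,\cdot)=0$$
on $i[-1,1]^3$, hence on $\C^3$. Restrict this identity to $a_r^{-1}V_r$. By (S), no $\Phi_l(a_l\,\cdot)$ with $l\ne r$ vanishes identically there. So $\dot\Phi_{r,h_r^\infty}$ vanishes on $V_r$. Proposition \ref{rigid}(b) gives $h_r^\infty=0$ for every $r$, a contradiction.
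\end{proof}

We can now prove the theorem. The transition density of the joint chain is at least $M^{-2k}$, so this chain is uniformly geometrically mixing. It follows that
$$\E|\hat\phi(\xi)-\phi_\theta(\xi)|^2\le\frac Cn|\varphi(\xi_1)\varphi(\xi_2)\varphi(\xi_3)|^{-2},\qquad
\E\, N_{k,m}(\hat\phi-\phi_\theta)^2\le C\frac{\Delta_k(m)^2}n.$$
By Lemma \ref{global} and compactness, $\int_{[-1,1]^3}|\phi_\theta-\phi_{\theta'}|^2\ge c$ when $\theta\in\K$ and $\theta'\in\Theta$ have different numbers of chains. Markov's inequality gives $\mathbb P(\hat k\ne k)\le C/n$.

On the event $\{\hat k=k\}$, the definition of $\tilde\theta$ gives $N_{k,m_k}(\phi_{\tilde\theta}-\phi_\theta)\le2N_{k,m_k}(\hat\phi-\phi_\theta)$. Since $d$ is bounded and $\Delta_k(m_k)\ge2$, Proposition \ref{stab} completes the proof. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $\psi$ be the $k$-th derivative of a nonzero function in $C_c^\infty((0,1))$, and let $m=\lceil n^{1/(2\beta+4k-2)}\rceil$. Put
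$$h_\lambda(x,y)=\alpha m^{-\beta}\psi(mx-\lambda_1)\psi(my-\lambda_2),$$
for those $\lambda\in\mathbb Z^2$ such that the support lies in $[1/3,2/3]^2$. Their number is of order $m^2$. For $\vartheta_\lambda\in[0,1]$, let $F_1'=F_1+\sum_\lambda\vartheta_\lambda h_\lambda$. The marginals remain equal to $f_1$, and these parameters belong to $\K_\eta$ if $\alpha$ is small. We bound the Fisher information for one coordinate $\vartheta_\lambda$, uniformly in $\vartheta$.

All the transition densities are at least $2p$, for some $p>0$. We can therefore generate each transition of each chain as follows. An independent coin decides, with probability $p$, that the next state is uniform. Otherwise it is drawn from $(\Pi-p)/(1-p)$, where $\Pi$ is the transition density of that chain. We reveal the collection $\mathcal R$ of all the coins, whose law does not depend on $\vartheta$. Given $\mathcal R$, the chains are independent. Their transition densities are bounded from below and bounded in H\"older norm.

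Let $S_j$ be the derivative in $\vartheta_\lambda$ of the logarithm of the density of the $j$-th transition of the first chain, given $\mathcal R$. The score of $(Y,\mathcal R)$ is $\sum_j\bar S_j$, where $\bar S_j=\E[S_j\mid Y,\mathcal R]$, and $\E[\bar S_j\mid\mathcal R]=0$. We claim that
\begin{equation}\label{score}
\E[\bar S_j^2\mid\mathcal R]\le C\alpha^2m^{-2\beta-4k+2}.
\end{equation}

By Jensen's inequality, we may also reveal all the hidden states at times other than $j$ and $j+1$. The pairs $(X^{(r)}_j,X^{(r)}_{j+1})$ are then independent. Their densities $p_r$ are bounded from below and bounded in $C^2$. Moreover $S_jp_1$ is either zero or of the form $h_\lambda(x,y)g_1(x)g_2(y)$, where $g_1$ and $g_2$ have bounded H\"older norms of order $\beta$.

The conditional expectation of $S_j$ given $(Y_j,Y_{j+1})$ is $q_1/q$, evaluated at $(Y_j-b,Y_{j+1}-b)$. Here $q$ is the convolution of the $p_r$, dilated by the gains, and $q_1$ is the same convolution with $S_jp_1$ in place of $p_1$. The support of $q_1$ stays at distance $a_1/3$ from the boundary of the support of $q$, so $q\ge c$ on it. By \eqref{decay} and Plancherel's formula,
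$$\int\frac{q_1^2}{q}\le C\alpha^2m^{-2\beta}\prod_{l=1}^2\|\psi(m\,\cdot-\lambda_l)g_l\|^2_{H^{1-k}}.$$
Since $\beta\ge k-1$, multiplication by $g_l$, smoothly cut off outside $[1/3,2/3]$, is bounded on $H^{k-1}$ and thus on $H^{1-k}$. By the choice of $\psi$, $\|\psi(m\,\cdot-\lambda_l)\|_{H^{1-k}}\le Cm^{1/2-k}$. This proves \eqref{score}.

If all $k$ chains make a uniform step at a common transition strictly between $j$ and $j'$, then $\bar S_j$ and $\bar S_{j'}$ are independent given $\mathcal R$. This fails with probability $(1-p^k)^{(|j-j'|-1)_+}$. By \eqref{score} and the Cauchy--Schwarz inequality, the Fisher information is at most $Cn\alpha^2m^{-2\beta-4k+2}\le C\alpha^2$.

Integrating over $\vartheta_\lambda\in[0,1]$, we find that the laws at two adjacent vertices of the cube are at total variation distance at most $C\alpha$. This is less than $1/2$ for $\alpha$ small. The functions $h_\lambda/f_1$ have disjoint supports and squared norms of order $m^{-2\beta-2}$. Assouad's lemma \cite[Theorem 2.12]{Ts} bounds the risk from below by $c\,m^2m^{-2\beta-2}$, which is the stated rate. \qed

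\subsection{Technical Lemmas}\label{tech}

We use the Riemann--Lebesgue lemma in the following form. Uniformly for $g$ in a compact subset of $L^1([0,1]^d)$,
\begin{equation}\label{RL}
g^*(z_1,\dots,z_d)=o\big(\omega(z_1)\cdots\omega(z_d)\big)\qquad\text{as }\max_l|z_l|\to\infty.
\end{equation}
For smooth $g$ this is an integration by parts. The general case follows from $|g^*|\le\|g\|_{L^1}\prod\omega(z_l)$.

The next lemma is a uniform version of a classical description of the zeros of finite Laplace transforms; see \cite{Ti}.

\begin{lem}\label{zeros}
Let $\mathcal G$ be a compact subset of $C^1([0,1],\C)$. Uniformly on $\mathcal G$,
\begin{equation}\label{ipp}
zg^*(z)=g(1)e^z-g(0)+o(\omega(z))\qquad\text{as }|z|\to\infty.
\end{equation}
Suppose in addition that $g(0)g(1)\ne0$ on $\mathcal G$, and let $0<\delta<1$. There are $R$ and $c$ such that, for every $g\in\mathcal G$:
\begin{enumerate}
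\item $|zg^*(z)|\ge c\,\omega(z)$ if $|z|\ge R$ and $\operatorname{dist}(z,\Lambda(g))\ge\delta$;
\item if $\lambda\in\Lambda(g)$ and $|\lambda|\ge R$, then $g^*$ has exactly one zero, counted with multiplicity, in the disc $|z-\lambda|<\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Integrate by parts and apply \eqref{RL} to the derivative of $g$. This gives \eqref{ipp}. For $\lambda\in\Lambda(g)$, the main term is $g(0)(e^{z-\lambda}-1)$, and $\re\lambda$ is bounded on $\mathcal G$. Its modulus is thus at least $c\,\omega(z)$ when $\operatorname{dist}(z,\Lambda(g))\ge\delta$. This gives (1), and Rouch\'e's theorem gives (2).
\end{proof}

\begin{lem}\label{remov}
Let $Z$ be a proper analytic subset of a domain $\Omega\subset\C^2$. Let $\zeta_1,\dots,\zeta_N$ be the roots of a monic polynomial whose coefficients are holomorphic on $\Omega\setminus Z$. If the $\re\zeta_l$ are all bounded from above, or all bounded from below, then the coefficients extend holomorphically to $\Omega$.
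\end{lem}

\begin{proof}
Let $p$ be holomorphic on $\Omega\setminus Z$ with $\re p\le C$. The function $1/(C+1-p)$ is bounded, so it extends to $\Omega$. Its real part is positive off $Z$, hence everywhere by the minimum principle. So it has no zero, and $p$ extends.

We may assume that $\re\zeta_l\le C$. Then $\sum\zeta_l$ extends, so the $\re\zeta_l$ are also bounded from below near each point of $\Omega$. Next $\re\sum\zeta_l^2\le\sum(\re\zeta_l)^2$, so $\sum\zeta_l^2$ extends too. Therefore
$$\sum|\zeta_l|^2=2\sum(\re\zeta_l)^2-\re\sum\zeta_l^2$$
is locally bounded on $\Omega$, and Riemann's theorem applies to the coefficients.
\end{proof}

\end{document}
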